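# How much should the encroaching supplier let its rival sell?: A short proof of the corrected regime theorems

Claude

*Autonomous unpublished manuscript*

## Abstract

An encroaching supplier sells to consumers through its own production unit while supplying a rival unit. Wadhwa and Kavitha model this as a Stackelberg game with linear demands and price caps, and state which operating regime is optimal when the essentialness $\varepsilon$ of the product is near $0$ or near $1$. We give a short, self-contained treatment of their model, assuming positive operating costs and their lower bounds on the market potentials. The method is to let the supplier choose the rival's sales in place of the wholesale price.

The original statements fail for some parameters, as we show by example, so we prove corrected versions. Near $\varepsilon=0$ both units operate profitably, provided one of the lower bounds is strict. Near $\varepsilon=1$ the answer depends on a threshold for the fallback rate. Below it, the rival is either held at break-even or left profitable with the in-house price at its cap, and we determine which. Above it, one unit is closed. Two assumptions of the original analysis are not needed.

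*Keywords:* supplier encroachment, Stackelberg game, partial vertical integration

## 1. Introduction

A supplier encroaches when it opens a production unit of its own and competes with a manufacturer that it continues to supply. It can then leave that manufacturer a profit, hold it at break-even, drive it out, or close its own unit. Wadhwa and Kavitha [1] compare these choices in a model with loyal customers and fixed operating costs. Their question is the following.

> *Which choice is best when customers rarely switch between the two units, and which when they switch freely?*

The main result of [1] is the answer given in its Theorems 3 and 4. These rest on its Theorem 2, which locates the optimum when both units operate. The proofs divide the plane of retail and wholesale prices into regions, optimize section by section, and take limits of the regional optima.

We use the retail price and the *rival's sales* as coordinates. Our contributions are as follows, all under assumption **A.1** below and with positive operating costs.

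**i) A short proof.** Near $\varepsilon=1$, the supplier gains by raising its retail price while holding the rival's sales fixed, until one of the two price caps binds. Two candidates remain, and one identity compares them. Near $\varepsilon=0$, the problem is a perturbation of two separate parabolas. Neither argument needs the regional analysis. We also recover Theorem 2 of [1] in a few lines.

**ii) Fewer assumptions.** We use neither the technical assumption A.2 of [1] nor its requirement that the two price sensitivities differ.

**iii) Corrections.** Theorems 3 and 4 of [1] are false as printed, so we do not prove them verbatim. They need the following changes.

- The boundary between break-even and profitable co-existence lies at a strictly negative value of the score $\eta_{co}$, not at zero.
- At break-even, the optimal retail price can be below its cap.
- One term of the score $\eta_{se}$ has the wrong sign, and the limiting wholesale price lacks a term. These appear to be misprints.
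- The claim for small $\varepsilon$ can fail when **A.1** holds with equality.

Our theorems cover all parameters covered by the original ones, and Section 6 gives counterexamples to the printed statements. Apart from the equality case, the qualitative picture in [1] is confirmed.

### Literature Review

Chiang, Chhajed and Hess [4] showed that a direct channel can be useful as a means of influencing a retailer. Arya, Mittendorf and Sappington [5] showed that encroachment can benefit both firms. The present model grew out of [3], and its co-existence regime was first analysed in [2]. We know of no proofs of the regime theorems other than those in [1].

The model, the regimes and the candidate prices are taken from [1, 2]. So is the observation that, once the rival's price is at its cap, the wholesale price should rise to break-even. The final comparison by continuity in $\varepsilon$ and monotonicity in the fallback rate follows [1].

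Optimizing over induced sales is a standard device in wholesale pricing; see Lariviere and Porteus [6]. What we add is its use in this model, the resulting monotonicity argument, and the corrections. No result of these papers is used in our proofs.

## 2. Model Description

A supplier $S$ and an in-house manufacturer $M$ form a coalition. It announces a retail price $p$ for $M$ and a wholesale price $q\ge0$ for the out-house manufacturer $M_e$. Then $M_e$ either quotes a retail price $p_e$ or closes and earns zero. It operates when indifferent.

### 2.1 Market response

The market potentials are $d,d_e>0$, the price sensitivities are $\alpha,\alpha_e>0$, and the essentialness is $\varepsilon\in[0,1]$. When both units operate, the demands are
$$D_M=(d-\alpha p+\varepsilon\alpha_ep_e)^+,\qquad D_{Me}=(d_e-\alpha_ep_e+\varepsilon\alpha p)^+ ,$$
and the prices are capped:
$$0\le p\le p_{mx}:=\frac{d+\varepsilon d_e}{\alpha},\qquad 0\le p_e\le\frac{d_e+\varepsilon d}{\alpha_e}.$$
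Section 4 describes the demand when only one unit operates.

### 2.2 Utilities

The unit costs are $C_S,C_M,C_{Me}\ge0$ and the operating costs are $O_S,O_M,O_{Me}>0$. Put
$$c=C_M+C_S,\quad c_e=C_{Me}+C_S,\quad O=O_M+O_S,\quad \sigma=\sqrt{\alpha_eO_{Me}}.$$
Under co-existence, $M_e$ earns $D_{Me}(p_e-q-C_{Me})-O_{Me}$ and the coalition earns
$$U=D_M(p-c)+D_{Me}(q-C_S)-O .$$
The following assumption of [1] is in force throughout.

**A.1** $\quad d-\alpha c\ge2\sqrt{\alpha O}\quad$ and $\quad d_e-\alpha_ec_e\ge\max\{2\sqrt{2\alpha_eO},\,4\sigma\}$.

The regimes are named as in [1].

- **Bp:** both $D_M(p-c)$ and the utility of $M_e$ are positive. If also $p=p_{mx}$, we write **Mp-Bp**.
- **Op:** $M_e$ operates at par, that is, with zero utility.
- **Iℓ:** $M$ stays open but sells nothing.
- **Sh** and **Eℓ:** $M$ is shut down, or $M_e$ is eliminated, respectively.

### 2.3 Preliminary analysis: sales as a coordinate

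Let $y=d_e-\alpha_ep_e+\varepsilon\alpha p$, which is the sales volume of $M_e$ when positive. Define
$$T(p)=d_e-\alpha_ec_e+\varepsilon\alpha p,\qquad \ell(p)=\varepsilon(\alpha p-d),\qquad 2z=T(p)-\alpha_e(q-C_S). \tag{1}$$
The cap on $p_e$ reads $y\ge\ell(p)$. The in-house demand is $D(p,y)^+$, where
$$D(p,y)=d+\varepsilon d_e-(1-\varepsilon^2)\alpha p-\varepsilon y .$$

For $y>0$, the utility of $M_e$ is $(y(2z-y)-\sigma^2)/\alpha_e$. So if $M_e$ operates, it sells $y=\max\{z,\ell(p)\}$. Call the pair $(p,q)$ *free* if $z\ge\ell(p)$ and *capped* if $z\le\ell(p)$.

The best operating utility of $M_e$ falls as $q$ rises. It reaches zero at $q=\theta(p)$, where
$$\alpha_e(\theta(p)-C_S)=\begin{cases}T(p)-2\sigma,&\ell(p)\le\sigma,\\[2pt] T(p)-\ell(p)-\sigma^2/\ell(p),&\ell(p)\ge\sigma.\end{cases} \tag{2}$$
By **A.1**, both $T$ and $T-\ell$ are at least $4\sigma$, so $\theta>C_S$. The feasible set for co-existence is
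$$\mathcal F_{co}=\{(p,q):0\le p\le p_{mx},\ 0\le q\le\theta(p)\}.$$
It is compact and $U$ is continuous on it, so $U$ has a maximum $U^*_{co}$ there.

Finally, define
$$Q_0(p,y)=\frac{y\,(T(p)-2y)}{\alpha_e}-O,\qquad Q=Q_0+D\cdot(p-c),\qquad W=Q_0+D^+\cdot(p-c).$$

**Lemma 1.**

*(a) At a free pair, $M_e$ operates if and only if $z\ge\sigma$. It then sells $y=z$ and earns $(y^2-\sigma^2)/\alpha_e$, and $U=W(p,y)$.*

*(b) At a feasible capped pair, $\ell(p)\ge\sigma$ and*
$$U(p,q)\le G(p):=Q(p,\ell(p))+\frac{\ell(p)^2-\sigma^2}{\alpha_e}, \tag{3}$$
*with equality exactly when $q=\theta(p)$.*

**Proof.** By (1), $U=D^+\cdot(p-c)+y(T-2z)/\alpha_e-O$. Setting $y=z$ gives (a).

In (b), $y=\ell(p)>0$ and $\sigma^2\le y(2z-y)\le y^2$. Raising $q$ changes neither unit's sales, so it strictly raises $U$. Now substitute (2) and note that $D(p,\ell(p))=\alpha(p_{mx}-p)+\varepsilon^2d\ge0$. ∎

At a feasible pair that is not capped, the coalition has two moves:

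- it may *raise $p$ slightly at fixed $y$*, if $p<p_{mx}$;
- it may *lower $y$ slightly at fixed $p$*, if $y>\sigma$.

By (1) neither move lowers $q$, so both preserve feasibility.

Closing the whole business is never optimal. Indeed, at $p=(d+\alpha c)/(2\alpha)$ and $y=\sigma$ we have $D\ge d-\alpha p$ and $q>C_S$. Hence $U^*_{co}>(d-\alpha c)^2/(4\alpha)-O\ge0$.

## 3. Co-existence

### 3.1 The candidate prices

Differentiation gives
$$Q_p=D-(1-\varepsilon^2)\alpha(p-c)+\frac{\varepsilon\alpha y}{\alpha_e},\qquad Q_y=\frac{4(\hat y(p)-y)}{\alpha_e}, \tag{4}$$
where $\hat y(p)=\frac14\big(T(p)-\varepsilon\alpha_e(p-c)\big)$. The wholesale price that gives $z=\hat y(p)$ is
$$h(p)=C_S+\frac{T(p)}{2\alpha_e}+\frac{\varepsilon(p-c)}{2},$$
which exceeds $C_S$ when $p\ge c$. Similarly, $Q_0(p_{mx},\cdot)$ peaks at $y=T(p_{mx})/4$, which corresponds to $\tilde q=C_S+T(p_{mx})/(2\alpha_e)$.

Put $A=D(c,0)$ and $B=T(c)$. Substituting $y=\hat y(p)$ in (4) gives
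$$4\alpha_e\,Q_p(p,\hat y(p))=N-\Delta\,(p-c), \tag{5}$$
$$N=4\alpha_eA+\varepsilon(\alpha-\alpha_e)B,\qquad \Delta=8(1-\varepsilon^2)\alpha\alpha_e-\varepsilon^2(\alpha-\alpha_e)^2 .$$
The Hessian of $Q$ has determinant $\Delta/\alpha_e^2$, and $Q_{yy}<0$. So when $\Delta>0$, $Q$ is strictly concave, with maximizer
$$p_{co}=c+N/\Delta,\qquad y_{co}=\hat y(p_{co}),\qquad q_{co}=h(p_{co}). \tag{6}$$

Two more prices arise on the curve $q=\theta(p)$. Let $p_{sw}$ solve $\ell(p_{sw})=\sigma$, with $p_{sw}=\infty$ if $\varepsilon=0$.

- Let $p_1$ maximize $Q(\cdot,\sigma)$ on $[0,\min\{p_{sw},p_{mx}\}]$. This function is strictly concave for $\varepsilon<1$, and linear and increasing for $\varepsilon=1$.
- If $p_{sw}\le p_{mx}$, let $p_2$ maximize $G$ on $[p_{sw},p_{mx}]$.

The function $G$ is a quadratic with leading coefficient $-\alpha$. Thus $p_2$ is the point of $[p_{sw},p_{mx}]$ nearest to its vertex,
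$$\frac{(1+\varepsilon^2)d+\varepsilon d_e+\alpha c}{2\alpha}+\frac{\varepsilon(d_e+\varepsilon d-\alpha_ec_e)}{2\alpha_e}.$$

Call a feasible pair *slack* if $p<p_{mx}$, $D>0$ and $y>\max\{\sigma,\ell(p)\}$.

**Lemma 2.** *Suppose a slack pair is a local maximizer of $U$ or a stationary point of $Q$. Then $\Delta>0$, and the pair is $(p_{co},q_{co})$, which maximizes $Q$ globally.*

**Theorem 1 [Co-existence].** *Assume **A.1** and let $\varepsilon\in[0,1]$. Every maximizer of $U$ on $\mathcal F_{co}$ is one of the following:*

*(a) $(p_{co},q_{co})$, as a slack pair;*

*(b) $(p,\theta(p))$ with $p\in\{p_1,p_2,p_{mx}\}$;*

*(c) $(p_{mx},h(p_{mx}))$, with $D\ge0$ and $y>\max\{\sigma,\ell(p_{mx})\}$;*

*(d) $(p_{mx},\tilde q)$, with $D<0$.*

Both proofs are in the Appendix.

**Remarks.** Cases (a)–(d) lie in the four sub-regimes of [1]: interior Bp, Op, maximum price and Iℓ. Hence $U^*_{co}$ is the largest of the four sub-regime optima, which is Theorem 2 of [1]. Lemma 2 takes the place of Theorem 1 of [1]. The rest of this paper uses neither Lemma 2 nor Theorem 1.

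### 3.2 Comparison of sub-regimes for essential products

The conditions
$$3\varepsilon^2\ge1,\qquad \varepsilon\sigma>(1-\varepsilon^2)\,\alpha_e\,p_{mx} \tag{7}$$
hold for all $\varepsilon$ close enough to $1$. Under them, define
$$\eta(\varepsilon)=4\big(\varepsilon^2d_e-\hat y(p_{mx})\big),\qquad \tau(\varepsilon)=\sqrt{8(\varepsilon^4d_e^2-\sigma^2)} .$$

**Lemma 3.** *Assume **A.1** and (7). The maximizers of $U$ on $\mathcal F_{co}$ are:*

*(i) the Op pair $(p_2,\theta(p_2))$ alone, if $\eta(\varepsilon)>-\tau(\varepsilon)$;*

*(ii) the Mp-Bp pair $(p_{mx},h(p_{mx}))$ alone, if $\eta(\varepsilon)<-\tau(\varepsilon)$;*

*(iii) these two pairs, if $\eta(\varepsilon)=-\tau(\varepsilon)$.*

*Moreover, $U^*_{co}$ is continuous in $\varepsilon$ on the range (7).*

The proof is in the Appendix. The value $\eta(1)$ is the co-existence score of [1]:
$$\eta_{co}=\frac{\alpha_e-\alpha}{\alpha}\,d+\frac{2\alpha+\alpha_e}{\alpha}\,d_e+\alpha_e(C_{Me}-C_M).$$

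The term $\tau$ is absent from [1]. The proof of Lemma 1 there treats $h(p_{mx})$ as optimal along the whole line $p=p_{mx}$. In fact it is optimal only among free pairs: once $M_e$ is at its cap, $U$ starts to rise again with $q$.

## 4. Single-existence regimes

Let $r\in[0,1]$ be the fallback rate and put $\kappa=1-r\varepsilon$. We exclude the point $r=\varepsilon=1$, where profits are unbounded. As in the single-existence formulas of [1], a lone producer faces no price cap, and a closed unit incurs no operating cost.

### 4.1 Shutting down the in-house unit (Sh)

Here $M_e$ faces the demand $d_e+\varepsilon d-\kappa\alpha_ep_e$. If its best response to $q$ is to sell $y$, it earns $y^2/(\kappa\alpha_e)-O_{Me}$, and the coalition earns
$$\frac{y(d_e+\varepsilon d-\kappa\alpha_ec_e-2y)}{\kappa\alpha_e}-O_S .$$
This peaks at $y=(d_e+\varepsilon d-\kappa\alpha_ec_e)/4\ge\sigma$, where $M_e$ is willing to operate. Therefore
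$$q_{Sh}=\frac{d_e+\varepsilon d}{2\kappa\alpha_e}+\frac{C_S-C_{Me}}2,\qquad U_{Sh}=\frac{(d_e+\varepsilon d-\kappa\alpha_ec_e)^2}{8\kappa\alpha_e}-O_S. \tag{8}$$

### 4.2 Eliminating the out-house unit (Eℓ)

A prohibitive $q$ removes $M_e$. The coalition then maximizes $(d+\varepsilon d_e-\kappa\alpha p)(p-c)-O$, which gives
$$p_{E\ell}=\frac{d+\varepsilon d_e}{2\kappa\alpha}+\frac c2,\qquad U_{E\ell}=\frac{(d+\varepsilon d_e-\kappa\alpha c)^2}{4\kappa\alpha}-O. \tag{9}$$

## 5. Overall optimal choice of the coalition

The coalition's optimal value is $\max\{U^*_{co},U_{Sh},U_{E\ell}\}$. In both theorems below, all parameters other than $\varepsilon$ and $r$ are fixed.

**Theorem 2 [Low essentialness].** *Assume **A.1**. There is $\bar\varepsilon>0$ such that the following holds for all $\varepsilon\le\bar\varepsilon$ and all $r$.*

*(i) If $d_e-\alpha_ec_e>4\sigma$, the unique optimal choice is $(p_{co},q_{co})$, and both units earn strictly positive profits.*

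*(ii) If $d_e-\alpha_ec_e=4\sigma$, the same conclusion holds if and only if $y_{co}>\sigma$. In particular, it fails at $\varepsilon=0$.*

*In both cases, as $\varepsilon\to0$,*
$$p_{co}\to\frac{d+\alpha c}{2\alpha},\qquad q_{co}\to C_S+\frac{d_e-\alpha_ec_e}{2\alpha_e}.$$

For the other extreme, put
$$\tau_{co}=\tau(1)=\sqrt{8(d_e^2-\alpha_eO_{Me})},\qquad \zeta=3d_e+\frac{\alpha_e}{\alpha}\,d,$$
$$\eta_{se}(r)=\alpha\big(d+d_e-(1-r)\alpha_ec_e\big)^2-2\alpha_e\big(d+d_e-(1-r)\alpha c\big)^2+8\alpha\alpha_e(1-r)O_M .$$

**Theorem 3 [High essentialness].** *Assume **A.1**. There is $\bar r\in[0,1)$, and for each $r\ne\bar r$ there is $\epsilon_r<1$, such that the following holds for all $\varepsilon\in(\epsilon_r,1]$ with $r\varepsilon<1$.*

*(i) If $r<\bar r$, the optimal choices are exactly those of Lemma 3. In particular:*

| Score | Optimal regime | Optimal pair |
|---|---|---|
| $\eta_{co}<-\tau_{co}$ | Mp-Bp | $(p_{mx},h(p_{mx}))$ |
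| $-\tau_{co}<\eta_{co}<\zeta$ | Op | $(p_{mx},\theta(p_{mx}))$ |
| $\eta_{co}>\zeta$ | Op | $(p_2,\theta(p_2))$, with $p_2<p_{mx}$ |

*(ii) If $r>\bar r$, the optimal regime is Sh or Eℓ. It is Sh, with price (8), if $\eta_{se}(r)>0$. It is Eℓ, with price (9), if $\eta_{se}(r)<0$.*

Both proofs are in the Appendix.

**Remarks.** Theorem 4 of [1] asserts the first row of the table for all $\eta_{co}<0$, and the second row for all $\eta_{co}\ge0$. It also subtracts the last term of $\eta_{se}$. Theorem 3 of [1] does not separate the equality case, and omits the leading $C_S$ in the limit of $q_{co}$.

## 6. Numerical comparison with the printed statements

All six costs equal $1$ unless stated otherwise. Every example satisfies **A.1**, assumption A.2 of [1], and $\alpha\ne\alpha_e$.

**A negative score with Op optimal.** Take $(d,d_e,\alpha,\alpha_e)=(66,10,2,1)$, $\varepsilon=1$ and $r=0$. Then $\eta_{co}=-8$, so [1] predicts the first row below.

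| $(p,q)$ | $p_e$ | $D_M$ | $D_{Me}$ | Utility of $M_e$ | $U$ |
|---|---|---|---|---|---|
| $(p_{mx},h(p_{mx}))=(38,\,61)$ | 74 | 64 | 12 | 143 | 3022 |
| $(p_{mx},\theta(p_{mx}))=(38,\,74.9)$ | 76 | 66 | 10 | 0 | 3113 |

The second row is better. Also $U_{Sh}=683.5$ and $U_{E\ell}=646$. These strict inequalities persist near $(\varepsilon,r)=(1,0)$, so no choice of thresholds rescues the printed statement.

**Op below the price cap.** Take $(d,d_e,\alpha,\alpha_e)=(10,30,1,2)$, $\varepsilon=1$ and $r=0$. Then $\eta_{co}=130>\zeta=110$. The predicted price $p_{mx}=40$ earns $917$, whereas $p_2=35$ earns $942$. Here $U_{Sh}=80$ and $U_{E\ell}=359$.

**The sign in $\eta_{se}$.** Change $C_{Me}$ to $3$ in the first example. At $\varepsilon=1$ we get $U_{Sh}-U_{E\ell}=1$ for every $r<1$. The printed score is $-16(1-r)$, which would select Eℓ.

**Equality in A.1.** Take $(d,d_e,\alpha,\alpha_e)=(10,16,1,4)$. Then $4(y_{co}-\sigma)=\varepsilon(8-3p_{co})$ and $p_{co}\to6$. So for all small $\varepsilon>0$, $M_e$ declines to operate at $(p_{co},q_{co})$.

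## 7. Conclusions

With the rival's sales as a coordinate, the regime theorems reduce to one monotonicity argument and the comparison of a few parabolas. For essential products with low fallback, break-even is optimal on a larger parameter set than stated in [1]. For intermediate $\varepsilon$, Theorem 1 together with (8) and (9) leaves at most eight choices to compare. We have not described the boundaries between regimes in that range.

## Appendix

### Proof of Lemma 2

Near a slack pair, $U=Q$ and both moves of Section 2.3 are available. So either hypothesis gives $Q_p\le0\le Q_y$. By (4) and $D>0$, the first inequality forces $p>c$. The second then gives $q\ge h(p)>C_S$. The pair is therefore interior to $\mathcal F_{co}$, and hence stationary.

By (5), $\Delta(p-c)=N$. Now $B>0$ and $A-\varepsilon B=d-\alpha c+\varepsilon\alpha_ec_e>0$, so $N>0$. Thus $\Delta>0$, and (6) applies. ∎

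### Proof of Theorem 1

By Lemma 1(b), a capped maximizer is $(p_2,\theta(p_2))$. Consider a maximizer that is not capped.

Suppose $p<p_{mx}$. If $D\le0$, then $\varepsilon>0$, and raising $p$ at fixed $y$ keeps $D\le0$ and increases $W=Q_0$. Hence $D>0$. If $y=\sigma$, then $q=\theta(p)$ and $p$ is a local maximizer of the concave function $Q(\cdot,\sigma)$, so $p=p_1$. If $y>\sigma$, Lemma 2 gives (a).

Suppose $p=p_{mx}$. If $y=\sigma$, we are in case (b), so let $y>\sigma$. Since $p_{mx}>c$, we have $W=\max\{Q,Q_0\}$ on this line. The pair is therefore a local maximizer along the line of $Q$ if $D\ge0$, and of $Q_0$ if $D<0$. As functions of $q$, these are concave parabolas with peaks at $h(p_{mx})>0$ and $\tilde q>0$. Since $q$ can be raised, and can be lowered unless it is $0$, it equals the relevant peak. This gives (c) or (d). ∎

### Proof of Lemma 3

Write $y_c=\ell(p_{mx})=\varepsilon^2d_e$, $\hat y=\hat y(p_{mx})$, $T=T(p_{mx})$ and $\eta=4(y_c-\hat y)$. The first condition in (7) gives $y_c\ge d_e/3>\sigma$. It also gives $3\varepsilon\alpha p_{mx}>d_e$, and hence $T<4\varepsilon\alpha p_{mx}$.

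*Step 1: raise $p$.* Fix $y\ge\sigma$. The slope of $W(\cdot,y)$ is $\varepsilon\alpha y/\alpha_e>0$ where $D<0$. Where $D\ge0$, (4) and (7) give
$$Q_p\ge\frac{\varepsilon\alpha\sigma}{\alpha_e}-(1-\varepsilon^2)\alpha p_{mx}>0 .$$
So a maximizer that is not capped has $p=p_{mx}$ and $y>y_c$. A capped maximizer is $(p_2,\theta(p_2))$, by Lemma 1(b).

*Step 2: the line $p=p_{mx}$.* Here $D=\varepsilon(\varepsilon\alpha p_{mx}-y)$. For $y\le T/4$ this is positive, so $W=Q$. For $y\ge T/4$, $Q_0$ strictly decreases and $D^+$ does not increase. Since $\hat y\le T/4$, the function $W(p_{mx},\cdot)$ rises up to $\hat y$ and falls afterwards.

If $\eta\ge0$, lowering $y$ improves every pair with $y>y_c$, so the Op pair is the only maximizer. If $\eta<0$, there is one other candidate, $y=\hat y$. This is the pair $(p_{mx},h(p_{mx}))$. It is feasible and lies in Mp-Bp, because $\hat y>y_c>\sigma$ and $D>0$ there.

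*Step 3: compare.* Differentiating (3) and using (4),
$$G'(p_{mx})=Q_p(p_{mx},y_c)+\frac{\varepsilon\alpha}{\alpha_e}\,(2y_c-\eta). \tag{10}$$
If $\eta<0$, this is positive by Step 1, so $p_2=p_{mx}$. Since $Q(p_{mx},\hat y)-Q(p_{mx},y_c)=2(\hat y-y_c)^2/\alpha_e$, the two candidates differ in value by
$$G(p_{mx})-Q(p_{mx},\hat y)=\frac{y_c^2-\sigma^2}{\alpha_e}-\frac{\eta^2}{8\alpha_e}=\frac{\tau(\varepsilon)^2-\eta^2}{8\alpha_e}.$$
This proves (i)–(iii). In all cases
$$U^*_{co}=\max\big\{G(p_2),\ Q(p_{mx},\max\{y_c,\hat y\})\big\},$$
which is continuous in $\varepsilon$. ∎

### Proof of Theorem 2

Put $X=(d-\alpha c)^2/(4\alpha)$ and $Y=(d_e-\alpha_ec_e)^2/(8\alpha_e)$. By **A.1**, $X\ge O>O_M$ and $Y>0$.

For small $\varepsilon$ we have $\Delta>0$ and $\ell(p)\le\varepsilon^2d_e<\sigma$. So every feasible pair is free, and its utility is $Q$ or $Q_0$.

At $\varepsilon=0$, $Q$ is the sum of a parabola in $p$ and a parabola in $y$. Its maximum is $X+Y-O$, attained at
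$$p_{co}=\frac{d+\alpha c}{2\alpha},\qquad y_{co}=\frac{d_e-\alpha_ec_e}{4}.$$
There $c<p_{co}<p_{mx}$ and $D\cdot(p_{co}-c)=X>O_M$. Since (6) is continuous at $\varepsilon=0$, these inequalities persist for small $\varepsilon$, and the stated limits follow.

As $\varepsilon\to0$, the alternatives satisfy, uniformly in $r$,
$$Q_0\le\frac{T(p_{mx})^2}{8\alpha_e}-O\to Y-O,\qquad U_{Sh}\to Y-O_S,\qquad U_{E\ell}\to X-O .$$
Each limit is strictly less than $X+Y-O$.

Hence, for small $\varepsilon$, if $y_{co}>\sigma$ then $(p_{co},q_{co})$ is feasible and uniquely optimal, and both units are profitable. If $y_{co}\le\sigma$, then $M_e$ earns nothing at that pair. Finally, $d_e-\alpha_ec_e>4\sigma$ implies $y_{co}>\sigma$ for all small $\varepsilon$, while equality gives $y_{co}=\sigma$ at $\varepsilon=0$. ∎

### Proof of Theorem 3

Let $V$ be the value of $U^*_{co}$ at $\varepsilon=1$, and let $\Omega(r)=\max\{U_{Sh},U_{E\ell}\}$ at $\varepsilon=1$. As $r$ increases, the squares in (8) and (9) stay positive and do not decrease, while the denominators decrease to zero. So $\Omega$ is strictly increasing on $[0,1)$ and tends to infinity. Set
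$$\bar r=\inf\{r\in[0,1):\Omega(r)\ge V\}.$$
Then $\Omega(r)<V$ for $r<\bar r$, and $\Omega(r)>V$ for $\bar r<r<1$. By (8), (9) and Lemma 3, each strict inequality persists for $\varepsilon$ near $1$. For $r=1$, the values (8) and (9) tend to infinity as $\varepsilon\to1$, while $U^*_{co}\to V$. Thus, for $\varepsilon$ near $1$, co-existence is strictly better when $r<\bar r$ and strictly worse when $r>\bar r$.

For (i), apply Lemma 3. As $\varepsilon\to1$, we have $\eta(\varepsilon)+\tau(\varepsilon)\to\eta_{co}+\tau_{co}$, which decides the regime. By (10),
$$G'(p_{mx})\to\frac{\alpha}{\alpha_e}(\zeta-\eta_{co}),$$
which decides whether $p_2=p_{mx}$, since $G$ is concave and $p_{sw}<p_{mx}$. This gives the table.

For (ii), equations (8) and (9) give $8\alpha\alpha_e\kappa\,(U_{Sh}-U_{E\ell})\to\eta_{se}(r)$ as $\varepsilon\to1$. ∎
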